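\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kb}{\overline{\mathbf{K}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{Sublinear Messages and Spectral Dimension in Distributed Hypothesis Testing for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed hypothesis testing (DHT) between two zero-mean Gaussian laws with the same marginals, when $n$ samples are described by $k\ll n$ nats. For i.i.d. sources, the Type-II error exponent vanishes with the rate. We show that this can fail for sources with memory, even ergodic ones. For general Gaussian sources with bounded power and a noise floor under the alternative, we determine the optimal exponent to any given accuracy, up to a constant factor in $k$. This gives its exact zero-rate limit. For stationary ergodic sources, the exponent is the trace term of the divergence, restricted to the frequency cells of power at least about $1/k$. When the alternative is a common signal with singular continuous spectrum in regular noise, $n^\gamma$ nats collect the contribution of the frequencies of local dimension below $\gamma$, and of none above $\gamma$. For stationary ergodic sources with proportional cross-covariances, a water-filling formula removes the constant factor. In that setting, a common long-memory signal with Hurst parameter $H$ in white noise has an exponent asymptotic to $CR^{2-2H}$ at low rate $R$, and we identify $C$.
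\end{abstract}

\section{Introduction}
A sensor often reports a long record over a link that can carry only a tiny part of it. If the receiver holds a related record and only needs to decide how the two are coupled, the problem is one of distributed hypothesis testing (DHT)~\cite{AC,Han87}. An encoder observes $\mathbf X^n$ and sends $k$ nats. A decoder observes $\mathbf Y^n$ and chooses between two joint laws, $H_0$ and $H_1$. The figure of merit is the exponent of the Type-II error under a bound on the Type-I error.

For i.i.d. sources, achievable exponents come from quantization and binning~\cite{AC,Han87,SHA}. They are known to be optimal for testing against independence~\cite{AC}, conditional independence~\cite{RW}, and dependence~\cite{WW}. When $k=o(n)$, the alphabets are finite, and the alternative has full support, the whole message is worth no more than one bit~\cite{SP}; see~\cite{BSW} for noisy links. If the marginals are the same under both hypotheses, the exponent is then zero. For i.i.d. Gaussian pairs, the natural scale of the logarithm of the error probability is $k$ rather than $n$~\cite{HLPS,KW}.

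Salihou Adamou, Dupraz, and Matsumoto~\cite{SDM} extended DHT with equal marginals to general sources. Their achievable exponent is a minimum of two terms, the first of which is at most the rate $R$, so it also vanishes with $R$. They apply it to stationary ergodic Gaussian sources, and are left with the limits of a ratio of determinants and of a trace.

Ergodicity, however, only rules out atoms in the spectrum of a Gaussian source. It allows unbounded spectral densities and singular continuous spectra, which concentrate power in few dimensions. This raises a question that, to our knowledge, has not been considered. \emph{For these sources, can a sublinear message give a positive exponent although neither terminal alone has any evidence, and how long must it be?}

In this paper, we answer the question for Gaussian sources with bounded power and a noise floor under $H_1$. We first give achievability and converse bounds that match up to a constant factor in $k$ and an arbitrarily small error in the exponent. They need neither stationarity nor ergodicity. For stationary ergodic sources, they reduce to a trace like that of~\cite{SDM}, restricted to the frequency cells of large power. When the two cross-covariances are proportional, we also remove the constant factor. We then treat (i)~sources with spectral densities, for which the zero-rate exponent is zero; (ii)~a common signal with singular continuous spectrum, for which the required message length is $n$ raised to the dimension of the spectrum; and (iii)~a common long-memory signal, for which the low-rate exponent follows a fractional power of the rate.

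Several tools are borrowed. Reverse hypercontractivity was used for strong converses in~\cite{LHV}, and water-filling over canonical variables appears in~\cite{CGTW}. Our transport bound follows the method of Otto and Villani~\cite{OV}, and transport along the Ornstein--Uhlenbeck flow was brought to DHT in~\cite{HLPS}. The link between the dimension of a spectral measure and the number of directions visited by an orbit is familiar in quantum dynamics~\cite{Last}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:p1} to~\ref{sec:p3} contain the proofs, and Section~\ref{sec:ex} the examples.

\section{Problem statement}\label{sec:problem}
Logarithms are natural. We write $|\cdot|$ and $\dist$ for the Euclidean norm and distance, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

\subsection{General Gaussian Sources}
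For each $n$, the vector $\Z=(\mathbf X^n,\mathbf Y^n)\in\R^{2n}$ satisfies
\begin{equation}
H_0:\Z\sim P=\mathcal N(0,\K),\quad H_1:\Z\sim Q=\mathcal N(0,\Kb).
\end{equation}
As in~\cite{SDM}, the two matrices have the same diagonal blocks $\K_{\mathbf X},\K_{\mathbf Y}$. Their off-diagonal blocks are $\K_{\mathbf{XY}}$ and $\Kb_{\mathbf{XY}}$. We put $\K_d=\operatorname{diag}(\K_{\mathbf X},\K_{\mathbf Y})$. Throughout the paper, we assume that there are constants $\kappa,\Gamma>0$ such that, for all $n$,
\begin{equation}\label{eq:floor}
\Kb\succeq\kappa\I,\qquad \tr\Kb\le\Gamma\kappa n .
\end{equation}
This holds if the power is bounded and each observation contains its own white noise. Note that $\Gamma\ge2$.

For stationary sources, let $\T$ be the circle of frequencies and $e_\omega=(e^{i\omega},\dots,e^{in\omega})^T$. For a scalar or matrix measure $G$, put
\begin{equation}
T_n(G)=\int_\T G(d\omega)\otimes e_\omega e_\omega^* .
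\end{equation}
Densities are taken with respect to $d\omega/2\pi$ and are identified with their measures. Then $\K=T_n(F)$, where $F$ is the $2\times2$ spectral measure under $H_0$. The measure $\mu=\tr F$ is common to both hypotheses, and ergodicity means that it has no atoms.

\subsection{Distributed Hypothesis Testing}
\begin{Definition}
A $k$-code consists of a measurable encoder that maps $\mathbf X^n$ to a message $M$ with at most $e^k$ values, and a measurable decoder that maps $(M,\mathbf Y^n)$ to $\{H_0,H_1\}$. Its error probabilities are $\alpha_n=P(\text{decide }H_1)$ and $\beta_n=Q(\text{decide }H_0)$.
\end{Definition}

\begin{Definition}
For $\epsilon\in(0,1)$, let $E_n(k,\epsilon)$ be the supremum of $\log(1/\beta_n)$ over $k$-codes with $\alpha_n\le\epsilon$. The error exponents at rate $R$ are
\begin{equation}
\theta_\epsilon(R)=\liminf_{n\to\infty}\frac{E_n(nR,\epsilon)}{n},\quad \theta(R)=\inf_\epsilon\theta_\epsilon(R).
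\end{equation}
Their limits as $R\downarrow0$ are denoted by $\theta_\epsilon(0^+)$ and $\theta(0^+)$.
\end{Definition}

\section{Main results: Error exponent}\label{sec:main}
\subsection{Definitions}
We use canonical variables of the \emph{alternative}. A singular value decomposition of $\K_{\mathbf X}^{-1/2}\Kb_{\mathbf{XY}}\K_{\mathbf Y}^{-1/2}$ gives invertible linear images $\xi$ of $\mathbf X^n$ and $\eta$ of $\mathbf Y^n$. Each is standard Gaussian under both hypotheses. Under $Q$, the pairs $(\xi_j,\eta_j)$ are independent, with correlations $1>\sigma_1\ge\dots\ge\sigma_n\ge0$. Let
\begin{equation}
\lambda_j=\frac1{1-\sigma_j},\quad \Lambda_m=\sum_{j\le m}\lambda_j,\quad \|x\|_m^2=\frac14\sum_{j\le m}\lambda_jx_j^2 ,
\end{equation}
and let $\dist_m$ be the distance associated with $\|\cdot\|_m$. We have
\begin{equation}\label{eq:form}
\Z^T\Kb^{-1}\Z=\sum_{j=1}^n\left[\frac{\lambda_j(\xi_j-\eta_j)^2}{2}+\frac{(\xi_j+\eta_j)^2}{2(1+\sigma_j)}\right].
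\end{equation}
Averaging~\eqref{eq:form} under the product of the marginals gives $\Lambda_n\le\tr(\Kb^{-1}\K_d)$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_n\le\Gamma n,\qquad \lambda_{m+1}\le\Gamma n/(m+1).
\end{equation}
The statistic of interest and its quantile under $H_0$ are
\begin{align}
L_n(m)&=\|\xi-\eta\|_m^2,\\
\ell_n(m,\epsilon)&=\inf\{x:P(L_n(m)\le x)\ge\epsilon\}.
\end{align}
As in~\cite{HanBook}, $\mathrm p\text{-}\liminf V_n=\sup\{x:P(V_n<x)\to0\}$. For integers $1\le m<n$, we also use the remainder
\begin{equation}
\Delta(m,k)=k\lambda_{m+1}+m\log(2\Lambda_m/m).
\end{equation}

\subsection{Optimal error exponent for general Gaussian sources}
\begin{theorem}\label{th:general}
Assume~\eqref{eq:floor}, and let $0<\delta<\min(\epsilon,1-\epsilon)$. There is $c_0=c_0(\epsilon,\delta,\Gamma)$ such that, whenever $c\ge c_0$ and $1\le k\le n/c^2$,
\begin{equation}\label{eq:th1}
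\ell_n(\tfrac kc,\epsilon-\delta)-\delta n\le E_n(k,\epsilon)\le\ell_n(ck,\epsilon+\delta)+\delta n .
\end{equation}
Consequently,
\begin{equation}\label{eq:zero}
\theta(0^+)=\lim_{x\downarrow0}\ \mathrm p\text{-}\liminf_{n\to\infty}\frac1nL_n(xn).
\end{equation}
\end{theorem}

Thus $k$ nats are worth about $k$ canonical variables, sent without distortion. These variables can contribute an amount of order $n$ even when $k=o(n)$, because their weights $\lambda_j$ need not be bounded.

\subsection{Spectral form for stationary and ergodic sources}
Split $\T$ into $n$ cells of length $2\pi/n$, centered at the multiples of $2\pi/n$. Let $\Omega_n(t)$ be the union of the cells $I$ with $\mu(I)\ge1/t$, and put
\begin{equation}
D_n(t)=\frac1{2n}\tr\left\{\Kb^{-1}\,T_n\big(F|_{\Omega_n(t)}\big)\right\}.
\end{equation}
Without the restriction to $\Omega_n(t)$, this is the trace term of $\frac1nD(P\|Q)$.

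\begin{theorem}\label{th:spectral}
Let the sources be stationary and ergodic and satisfy~\eqref{eq:floor}. For all $\epsilon\in(0,1)$ and $\delta>0$, there is $c$ such that, for all large $n$ and all $1\le k\le n/c$,
\begin{equation}
D_n(k/c)-\delta\le\frac1nE_n(k,\epsilon)\le D_n(ck)+\delta .
\end{equation}
\end{theorem}

\subsection{Exact asymptotics for proportional cross-covariances}
Fix $\rho\in[-1,1)$. For $r\ge0$ and $q=e^{-r}$, let
\begin{equation}
\psi(r)=\begin{cases}\dfrac{(1-\rho)(1-q)}{1+\rho q},&\rho\ge0,\\[2mm]
1-\rho(1-q^2)-q\sqrt{1-\rho^2+\rho^2q^2},&\rho<0.\end{cases}
\end{equation}
Equivalently, with a parameter $z\in[0,1)$ and $\rho_+=\max(\rho,0)$,
\begin{equation}\label{eq:param}
\begin{split}
r&=\tfrac12\log\frac{1-\rho_+^2z^2}{1-z^2},\\
\psi(r)&=1-\cos(\arcsin z-\arcsin\rho z).
\end{split}
\end{equation}
The function $\psi$ increases from $0$ to $1-\rho$, and $0<\psi'(0)<\infty$. It is concave. Indeed, for $\rho\ge0$, $\psi'=(1-\rho^2)q/(1+\rho q)^2$ increases with $q$, and for $\rho<0$ both $q^2$ and $q\sqrt{1-\rho^2+\rho^2q^2}$ are log-convex in $r$. Define
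\begin{equation}
W_n(k)=\max\Big\{\frac12\sum_{j=1}^n\lambda_j\psi(r_j):r_j\ge0,\ \sum_jr_j\le k\Big\}.
\end{equation}

\begin{theorem}\label{th:exact}
Assume~\eqref{eq:floor} and $\K_{\mathbf{XY}}=\rho\Kb_{\mathbf{XY}}$. Let $k_n\ge1$ and $b_n>0$ satisfy $W_n(k_n)=O(b_n)$, $\lambda_1=o(b_n)$, and $\min_m\Delta(m,k_n)=o(b_n)$. Then, for every $\epsilon\in(0,1)$,
\begin{equation}
E_n(k_n,\epsilon)=W_n(k_n)+o(b_n).
\end{equation}
For stationary ergodic sources and $k_n=o(n)$, the three conditions hold with $b_n=n$.
\end{theorem}

The scheme that attains $W_n$ uses binning when $\rho>0$. In that case, $r$ in~\eqref{eq:param} is the Wyner--Ziv rate $I(U;X|Y)$ of a Gaussian test channel. The same rate constraint appears in the finite-alphabet i.i.d. converse stated in~\cite[Th.~5]{WW}.

\section{Proof of Theorem~\ref{th:general}}\label{sec:p1}
We need the following form of Borell's reverse hypercontractive inequality. It is the case of indicator functions, with both exponents equal to $1-\sigma$.

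\begin{lemma}[\cite{Borell}]\label{lem:borell}
Let $(\xi_j,\eta_j)$, $j\le n$, be independent jointly Gaussian pairs of standard variables, with correlations in $[0,\sigma]$, $\sigma<1$. For all Borel sets $A,B$,
\[
\PP(\xi\in A,\eta\in B)\ge\big(\PP(\xi\in A)\,\PP(\eta\in B)\big)^{1/(1-\sigma)}.
\]
\end{lemma}

We describe a code in canonical variables. Message $i$ is sent when $\xi\in A_i$, and the decoder then declares $H_0$ when $\eta\in B_i$. In this section, constants in $O(\cdot)$ depend only on $\epsilon,\delta,\Gamma$. Since $\E_PL_n(m)\le\Lambda_n$, both quantiles in~\eqref{eq:th1} are $O(n)$.

\subsection{Coding scheme}
\textit{Encoder:} Let $m=\lfloor k/c\rfloor$. Each of $\xi_1,\dots,\xi_m$ is quantized separately. The quantizer splits $[-b,b]$ into intervals of length at most $1/b$ and has one more level for the complement. For fixed $b$ and large $c$, this is a $k$-code.

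\textit{Decoder:} It declares $H_0$ if and only if
\begin{equation}\label{eq:decoder}
\dist_m(\eta,A_M)^2\ge\tau .
\end{equation}

\subsection{Error probability analysis}
\textit{Type-I error:} Fix $h\in(0,1)$. Let $e_j=1/b$ if $|\xi_j|\le b$, and $e_j=|\xi_j-\eta_j|$ otherwise. Then
\[
\dist_m(\eta,A_M)\ge\|\xi-\eta\|_m-\|e\|_m .
\]
By the Cauchy--Schwarz inequality, $\E_Pe_j^2\le b^{-2}+(48P(|\xi_1|>b))^{1/2}$. By~\eqref{eq:Lambda}, we can fix $b$ so that $\E_P\|e\|_m^2\le\delta h^2n$. Then $\|e\|_m\le h\sqrt n$ with probability at least $1-\delta$. With $\ell=\ell_n(m,\epsilon-\delta)$, the choice $\tau=(\sqrt\ell-h\sqrt n)_+^2$ gives $\alpha_n\le\epsilon$.

\textit{Type-II error:} Since $\xi\in A_M$, the event~\eqref{eq:decoder} implies $L_n(m)\ge\tau$. Under $Q$, $2L_n(m)$ is chi-squared with $m$ degrees of freedom. Whatever the encoder, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
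\log\frac1{\beta_n}\ge(1-h)\tau-\frac m2\log\frac1h .
\end{equation}
Here the right side is at least $\ell-O(hn)-(n/c)\log(1/h)$. Taking $h$ small and then $c$ large proves the lower bound in~\eqref{eq:th1}.

\subsection{Converse}
The idea is that a small Type-II error forces smoothed versions of $A_i$ and $B_i$ to be far apart in the first $m$ coordinates. We call $u\in\R^m$ a \emph{latent vector} for $\xi$ if $u$ is standard Gaussian and, given $u$, the $\xi_j$ are independent, with law $\mathcal N(\sqrt{\sigma_j}u_j,1-\sigma_j)$ for $j\le m$ and $\mathcal N(0,1)$ for $j>m$.

\begin{lemma}\label{lem:converse}
Consider a $k$-code with $k\ge1$ and $\alpha_n\le\epsilon$. Let $1\le m<n$ and $h\in(0,1)$. Let $(\xi,\eta)$ follow $H_0$, and let $u,v$ be any latent vectors for $\xi,\eta$ on the same probability space. There are Borel sets $A_i',B_i'\subset\R^m$ such that
\begin{equation}\label{eq:cover}
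\PP(u\in A_M',\ v\in B_M')\ge1-\epsilon-4h,
\end{equation}
and, for all $i$, $x\in A_i'$, and $y\in B_i'$,
\begin{equation}\label{eq:sep}
\log\frac1{\beta_n}\le(1+h)\|x-y\|_m^2+C_h\Delta(m,k),
\end{equation}
where $C_h$ depends only on $h$.
\end{lemma}

\begin{IEEEproof}
Define
\begin{align*}
A_i'&=\{x:|x|^2\le m/h,\ \PP(\xi\in A_i|u=x)\ge he^{-k}\},\\
B_i'&=\{y:|y|^2\le m/h,\ \PP(\eta\in B_i|v=y)\ge he^{-k}\}.
\end{align*}
Each of the two norm constraints fails with probability at most $h$. For each $i$, the event that $\xi\in A_i$ while $\PP(\xi\in A_i|u)<he^{-k}$ has probability at most $he^{-k}$. The same holds for $\eta$, $B_i$, and $v$. A union bound over the messages gives~\eqref{eq:cover}.

Fix $x\in A_i'$ and $y\in B_i'$. Let $Q'$ be obtained from $Q$ by replacing the law of each pair $(\xi_j,\eta_j)$, $j\le m$, by
\[
\mathcal N(\sqrt{\sigma_j}x_j,1-\sigma_j)\otimes\mathcal N(\sqrt{\sigma_j}y_j,1-\sigma_j).
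\]
All correlations under $Q'$ lie in $[0,\sigma_{m+1}]$. After standardizing the coordinates, Lemma~\ref{lem:borell} gives $Q'(A_i\times B_i)\ge(he^{-k})^{2\lambda_{m+1}}$. Since $\beta_n\ge Q(A_i\times B_i)$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\log\frac1{\beta_n}\le D_{1+h}(Q'\|Q)+\frac{2(1+h)}h\lambda_{m+1}\Big(k+\log\frac1h\Big),
\end{equation}
where $D_{1+h}$ is the R\'enyi divergence. For variances $s_0\le s_1$, the closed form of this divergence shows that
\[
D_{1+h}\big(\mathcal N(a,s_0)\|\mathcal N(0,s_1)\big)\le\frac{(1+h)a^2}{2s_1}+\frac12\log\frac{s_1}{s_0}.
\]
The variables $(\xi_j\pm\eta_j)/\sqrt2$, $j\le m$, are independent under both laws. They have variances $1\pm\sigma_j$ under $Q$ and $1-\sigma_j$ under $Q'$. Therefore
\begin{align*}
D_{1+h}(Q'\|Q)\le{}&(1+h)\|x-y\|_m^2+\tfrac14|x+y|^2\\
&+\tfrac12\textstyle\sum_{j\le m}\log(2\lambda_j).
\end{align*}
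The second term is at most $m/h$. The third is at most $\frac m2\log(2\Lambda_m/m)$ by concavity. As $\Lambda_m\ge m$, substituting into~\eqref{eq:holder} gives~\eqref{eq:sep}.
\end{IEEEproof}

Now take $m=\lfloor ck\rfloor\le n/c$ and $h<\delta/5$. Let $u_j=\sqrt{\sigma_j}\xi_j+\sqrt{1-\sigma_j}\zeta_j$ with fresh standard Gaussian noise $\zeta$, and define $v$ from $\eta$ in the same way. These are latent vectors, and $\E(u_j-\xi_j)^2=\E(v_j-\eta_j)^2\le2/\lambda_j$. Hence, with probability at least $1-h$,
\[
\|u-\xi\|_m+\|v-\eta\|_m\le\sqrt{2m/h}.
\]
Put $\ell=\ell_n(m,\epsilon+\delta)$. This event, the event in~\eqref{eq:cover}, and $\{L_n(m)\le\ell\}$ occur together with probability at least $\delta-5h>0$. By~\eqref{eq:sep},
\[
\log\frac1{\beta_n}\le(1+h)\big(\sqrt\ell+\sqrt{2m/h}\big)^2+C_h\Delta(m,k).
\]
By~\eqref{eq:Lambda}, $\Delta(m,k)\le(n/c)(\Gamma+\log(2\Gamma c))$. Taking $h$ small and then $c$ large proves the upper bound in~\eqref{eq:th1}.

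It remains to prove~\eqref{eq:zero}. The function
\[
\chi(x)=\mathrm p\text{-}\liminf_n\frac{L_n(xn)}n=\inf_\epsilon\liminf_n\frac{\ell_n(xn,\epsilon)}n
\]
is nondecreasing. The lower bound in~\eqref{eq:th1} gives $\theta_\epsilon(R)\ge\chi(0^+)-\delta$ for small $R>0$, and hence for all $R>0$. Thus $\theta(0^+)\ge\chi(0^+)$. For $\epsilon<1/2$, $x\in(0,1)$, and $\delta=\epsilon/2$, the upper bound gives $\theta(0^+)\le\liminf_n\ell_n(xn,2\epsilon)/n+\epsilon$. Letting $\epsilon\downarrow0$ and then $x\downarrow0$ completes the proof.

\section{Proof of Theorem~\ref{th:spectral}}\label{sec:p2}
\subsection{Toeplitz estimates}
For $\mathbf T\succeq0$, let $\tail_r(\mathbf T)$ be the sum of all its eigenvalues except the $r$ largest. It is the minimum of $\tr((\I-\Pi)\mathbf T)$ over orthogonal projections $\Pi$ of rank at most $r$. If $0\preceq\mathbf A\preceq\kappa^{-1}\I$, the $j$th eigenvalue of $\mathbf A^{1/2}\mathbf T\mathbf A^{1/2}$ is at most $\kappa^{-1}$ times that of $\mathbf T$. Hence
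\begin{equation}\label{eq:tail}
\tr(\mathbf{AT})\le r\|\mathbf A^{1/2}\mathbf T\mathbf A^{1/2}\|+\kappa^{-1}\tail_r(\mathbf T).
\end{equation}

\begin{lemma}\label{lem:toep}
Let $G$ be a finite positive semidefinite $2\times2$ matrix measure, and let $g=\tr G$.

(a) $\|T_n(G)\|\le14n\max_Ig(I)$, the maximum being over cells.

(b) If $g$ is carried by $N$ cells, then, for all integers $p\ge1$, $\tail_{2pN}(T_n(G))\le ng(\T)(\pi^p/p!)^2$.

(c) If $g$ is singular and $h>0$, then $\tail_{\lfloor hn\rfloor}(T_n(G))\le hn$ for all large $n$.
\end{lemma}

\begin{IEEEproof}
(a) This is Gallagher's large-sieve argument~\cite{Gal}. We have $T_n(G)\preceq\I_2\otimes T_n(g)$. For a unit vector $x$ and $f(\omega)=e_\omega^*x$,
\[
\sup_I|f|^2\le\frac n{2\pi}\int_I|f|^2d\omega+2\int_I|ff'|\,d\omega .
\]
By Parseval's identity, the sum over all cells is at most $(1+4\pi)n\le14n$.

(b) On the cell centered at $\omega_0$, Taylor's formula puts $e_\omega$ within distance $\sqrt n\,\pi^p/p!$ of the span of the $p$ vectors $(l^qe^{il\omega_0})_{l\le n}$, $0\le q<p$. Let $\Pi$ project on $\mathbb C^2\otimes\mathcal V$, where $\mathcal V$ is the sum of these $N$ spans. Then $\tr((\I-\Pi)T_n(G))=\int\dist(e_\omega,\mathcal V)^2dg$.

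(c) Some compact Lebesgue-null set carries all but $h/2$ of the mass of $g$, and it meets $o(n)$ cells. Apply (b), with a large fixed $p$, to the restriction of $G$ to this set. The rest of $T_n(G)$ has trace at most $hn/2$.
\end{IEEEproof}

\subsection{From canonical variables to frequencies}
Write $L_n(m)=\frac12\Z^T\B\Z$ and $\B'=\Kb^{-1}-\B$, for an integer $0\le m<n$. By~\eqref{eq:form}, $\B$ has rank $m$, both $\B$ and $\B'$ lie between $0$ and $\kappa^{-1}\I$, and $\B'\preceq\lambda_{m+1}\K_d^{-1}$.

Since $\mu$ has no atoms, Lemma~\ref{lem:toep}(a) gives $\|\K\|=o(n)$. Thus
\[
\operatorname{Var}_PL_n(m)=\tfrac12\tr\big((\B\K)^2\big)\le\frac{\|\K\|\tr\K}{2\kappa^2}=o(n^2).
\]
Every fixed quantile of $L_n(m)$ is therefore $\frac12\tr(\B\K)+o(n)$, uniformly in $m$. With $\K_t=T_n(F|_{\Omega_n(t)})$,
\begin{equation}\label{eq:split}
\frac{\tr(\B\K)}{2n}-D_n(t)=\frac{\tr(\B(\K-\K_t))}{2n}-\frac{\tr(\B'\K_t)}{2n}.
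\end{equation}
Both traces on the right are nonnegative. Cells outside $\Omega_n(t)$ have mass less than $1/t$, so Lemma~\ref{lem:toep}(a) gives
\begin{equation}\label{eq:light}
\frac{\tr(\B(\K-\K_t))}{2n}\le\frac{7m}{\kappa t}.
\end{equation}
Next, $\K_t\preceq\K\preceq2\K_d$, so that $\|\B'^{1/2}\K_t\B'^{1/2}\|\le2\lambda_{m+1}$. The set $\Omega_n(t)$ has at most $t\mu(\T)$ cells. By~\eqref{eq:tail}, Lemma~\ref{lem:toep}(b), and~\eqref{eq:Lambda},
\begin{equation}\label{eq:heavy}
\frac{\tr(\B'\K_t)}{2n}\le\mu(\T)\left[\frac{2p\Gamma t}{m+1}+\frac1{2\kappa}\Big(\frac{\pi^p}{p!}\Big)^2\right].
\end{equation}

Apply Theorem~\ref{th:general} with $\sqrt c$ in place of $c$ and with an accuracy smaller than $\delta/3$. For the upper bound, take $m=\lfloor\sqrt c\,k\rfloor$ and $t=ck$ in~\eqref{eq:split} and~\eqref{eq:light}, so that $m/t\le c^{-1/2}$. For the lower bound, take $m=\lfloor k/\sqrt c\rfloor$ and $t=k/c$ in~\eqref{eq:split} and~\eqref{eq:heavy}, so that $t/(m+1)\le c^{-1/2}$. Choosing first $p$ and then $c$ large proves Theorem~\ref{th:spectral}.

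\section{Proof of Theorem~\ref{th:exact}}\label{sec:p3}
We write $k=k_n$ and $W=W_n(k)$. A \emph{$\rho$-pair} is a pair $(u,\rho u+\sqrt{1-\rho^2}\zeta)$, where $u$ and $\zeta$ are independent standard Gaussian vectors. Under $H_0$, the pairs $(\xi_j,\eta_j)$ are now independent, with correlations $\rho\sigma_j$.

For the last claim of the theorem, note that $W\le\Lambda_n\le\Gamma n$. Also, $\lambda_1\le\|\K_d\|/\kappa=o(n)$ by~\eqref{eq:form} and Lemma~\ref{lem:toep}(a). Finally, $\Delta(\lfloor\sqrt{nk}\rfloor,k)=o(n)$ by~\eqref{eq:Lambda}.

\subsection{Coding scheme and error analysis}
\begin{lemma}\label{lem:block}
Let $r>0$ and $h\in(0,1)$, and let $(u,v)$ be a $\rho$-pair in $\R^d$. For all large $d$, there is a partition of $\R^d$ into at most $e^{(1+h)rd}$ sets such that, with probability at least $1-h$, the squared distance from $v$ to the set containing $u$ is at least $2d(1-h)\psi(r)$.
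\end{lemma}

\begin{IEEEproof}
Take $z$ from~\eqref{eq:param}. Put $\phi_0=\arccos z$ and $\phi_1=\arccos\rho z$, and let $h'>0$ be small. A spherical cap of angle $\phi<\pi/2$ has measure $(\sin\phi)^{d+o(d)}$.

Draw $\lceil e^{hrd/2}(\sin\phi_0)^{-d}\rceil$ independent uniform directions, and select the first one within angle $\phi_0$ of $u$. If there is none, or if $|u|^2<(1-h')d$, send a failure symbol. This has vanishing probability. In probability, the angle of the selected direction with $u$ tends to $\phi_0$, and so its angle with $v$ tends to $\phi_1$.

If $\rho\le0$, then $e^{-r}=\sin\phi_0$, and we send the index of the direction. If $\rho>0$, then $e^r=\sin\phi_1/\sin\phi_0$. We assign the directions independently and uniformly to $\lceil e^{(1+h/2)rd}\rceil$ bins, and send the bin index. The expected number of other directions in that bin within angle $\phi_1-h'$ of $v$ is at most
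\[
2(\sin\phi_1)^{-d}\big(\sin(\phi_1-h')\big)^{d+o(d)}\to0 .
\]

In both cases, with probability tending to one, every point $x$ with the same message as $u$ makes an angle of at least $\phi_1-\phi_0-h'$ with $v$, and $|x||v|\ge(1-h')d$. Then
\[
|x-v|^2\ge2(1-h')d\big(1-\cos(\phi_1-\phi_0-h')\big).
\]
Since $1-\cos(\phi_1-\phi_0)=\psi(r)$, some realization of the code has the stated property.
\end{IEEEproof}

\textit{Rate allocation:} Fix a small $h$, and start from a nonincreasing maximizer $(r_j)$ of $W$. Let $t$ be the sum of the rates below $h$. Replace these rates by $\lfloor t/h\rfloor$ rates equal to $h$, followed by zeros. Since $\psi(r)\le\psi'(0)r$ and $\lambda_j$ is nonincreasing, the new objective is at least $W\psi(h)/(h\psi'(0))-\lambda_1$.

Next, cap the rates at $1/h$, round them down to multiples of $h^2$, and divide them by $1+h$. By concavity and boundedness of $\psi$, the objective is still at least $(1-o_h(1))W-\lambda_1$, where $o_h(1)\to0$ as $h\to0$, uniformly in $n$. The rates now lie in a finite set that depends only on $h$. The number $m$ of nonzero rates is at most $k/h$. This is $o(b_n)$, because $k\le\min_{m'}\Delta(m',k)$.

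\textit{Encoder:} Fix $d$ so that Lemma~\ref{lem:block} holds for all nonzero rates of this finite set. Split $\xi_1,\dots,\xi_m$ into blocks of length $d$, and drop an incomplete last block. Encode block $l$ by Lemma~\ref{lem:block} with its smallest rate $r_{ld}$. This is a $k$-code. The decoder is~\eqref{eq:decoder}.

\textit{Errors:} Under $H_0$, write $\eta_j=\rho\sigma_j\xi_j+(1-\rho^2\sigma_j^2)^{1/2}\zeta_j$, and put $\eta'=\rho\xi+\sqrt{1-\rho^2}\zeta$. Then $\E(\eta_j-\eta_j')^2\le2/\lambda_j$, so $\E\|\eta-\eta'\|_m^2\le m/2=o(b_n)$. Moreover,
\[
\dist_m(\eta',A_M)^2\ge\frac{(1-h)d}2\sum_l\lambda_{ld}\,\psi(r_{ld})\,\mathbf 1_l ,
\]
where the $\mathbf 1_l$ are the independent indicators of the events of Lemma~\ref{lem:block}. As $\lambda_j\psi(r_j)$ is nonincreasing, the right side has mean at least $(1-o_h(1))W-O(d\lambda_1)$. Its variance is $O(d\lambda_1W)=o(b_n^2)$. Hence $\alpha_n\to0$ for a threshold $\tau=(1-o_h(1))W-hb_n$. Using~\eqref{eq:chernoff} and letting $h\to0$ gives $E_n(k,\epsilon)\ge W-o(b_n)$.

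\subsection{Converse}
\begin{lemma}\label{lem:transport}
Let $(u,v)$ be a $\rho$-pair in $\R^m$, and let $M'$ be a function of $u$ with at most $e^k$ values. There are $r_j\ge0$ with $\sum_jr_j\le k$ for which the following holds. For every $h>0$, there is a triple $(M',u',v')$ with $(M',u')\sim(M',u)$, $(M',v')\sim(M',v)$, and
\[
\E(u_j'-v_j')^2\le2\psi(r_j)+h\quad\text{for all }j\le m .
\]
\end{lemma}

\begin{IEEEproof}
Let $u_t=e^{-t}u+\sqrt{1-e^{-2t}}\zeta$. Let $V_t$ be the gradient of the logarithm of the density of $u_t$ given $M'$, taken with respect to the standard Gaussian law. Put $J_j(t)=\E V_{t,j}(u_t)^2$. De Bruijn's identity gives
\[
\sum_j\int_0^\infty J_j(t)\,dt=I(M';u)\le k .
\]
Let $t_0=-\log|\rho|\in[0,\infty]$. If $\rho>0$, put $\mathcal T=(0,t_0)$ and $w=1$. Otherwise, put $\mathcal T=(0,\infty)$ and $w(t)=1+\mathbf 1\{t>t_0\}$. Define $r_j=\int_{\mathcal T}J_j$.

\textit{Coupling:} Given $M'$, the laws of $u_t$ solve the continuity equation with velocity $-V_t$, which is square integrable in time and space. By the superposition principle~\cite[Th.~8.2.1]{AGS}, such a solution is the family of marginals of a random integral curve of the velocity field. So on each $[0,T]$ there is a process with $(M',x_t)\sim(M',u_t)$ and $\dot x_t=-V_t(x_t)$. Its $j$th coordinate moves on the unit sphere of $L^2(\PP)$ at speed $\sqrt{J_j(t)}$.

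If $\rho>0$, take $u'=x_0$ and $v'=x_{t_0}$. If $\rho\le0$, take two such processes $x,\tilde x$. Glue them, given $M'$, so that their endpoints $x_T,\tilde x_T$ are $e^{-T}u\pm\sqrt{1-e^{-2T}}\zeta$. Then $x_T$, $-\tilde x_T$, and $\zeta$ are at $L^2$ distance $o(1)$ from each other as $T\to\infty$. Take $u'=x_0$, and take $v'=-\tilde x_{t_0}$ if $\rho<0$ and $v'=\zeta$ if $\rho=0$. In all cases the marginals are correct, and the angle in $L^2(\PP)$ between $u_j'$ and $v_j'$ is at most
\begin{equation}\label{eq:angle}
\int_{\mathcal T}w\sqrt{J_j}\,dt+o(1).
\end{equation}

\textit{Decay of $J_j$:} We use Blachman's argument~\cite{Bla}. Let $S_t=V_{t,j}(u_t)-u_{t,j}$ be the $j$th score with respect to Lebesgue measure. Integration by parts gives $\E S_t^2=1+J_j(t)$. For $t>s>0$, realize $u_t$ as $au_s+b\zeta'$, with $a=e^{s-t}$, $b=\sqrt{1-a^2}$, and fresh noise $\zeta'$. Then $S_t$ is the conditional mean, given $(M',u_t)$, of each of the uncorrelated variables $S_s/a$ and $-\zeta_j'/b$. Jensen's inequality for their best convex combination gives
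\[
\frac1{1+J_j(t)}\ge\frac{a^2}{1+J_j(s)}+b^2 .
\]
In other words, $e^{2t}J_j(t)/(1+J_j(t))$ is nonincreasing.

\textit{Comparison:} If $r_j=0$, the integral in~\eqref{eq:angle} vanishes. Otherwise, let $z$ correspond to $r_j$ in~\eqref{eq:param}, and put $J^*(t)=z^2/(e^{2t}-z^2)$. Then $\int_{\mathcal T}J^*=r_j$, and $e^{2t}J^*/(1+J^*)$ is constant. Thus $J_j-J^*$ has integral zero, and is first nonnegative and then nonpositive. As $w/\sqrt{J^*}$ is increasing,
\[
\int_{\mathcal T}w\big(\sqrt{J_j}-\sqrt{J^*}\big)\le\int_{\mathcal T}\frac{w\,(J_j-J^*)}{2\sqrt{J^*}}\le0 .
\]
Finally, $\int_{\mathcal T}w\sqrt{J^*}=\arcsin z-\arcsin\rho z<\pi$. The lemma follows from~\eqref{eq:angle} and~\eqref{eq:param}.
\end{IEEEproof}

Consider a $k$-code with $\alpha_n\le\epsilon$, and let $m$ minimize $\Delta(m,k)$. Take a $\rho$-pair $(u,v)$ in $\R^m$ as latent vectors. Generate the first $m$ coordinates of $\xi$ and $\eta$ from them with independent noises, and generate the other pairs independently with correlations $\rho\sigma_j$. Then $(\xi,\eta)$ follows $H_0$, and $M\to u\to v$ is a Markov chain.

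Apply Lemma~\ref{lem:converse} with $h\le(1-\epsilon)/8$. With $p=(1-\epsilon)/4$, define
\[
G_i=\{x\in A_i':\PP(v\in B_i'|u=x)\ge p\}.
\]
By~\eqref{eq:cover} and the Markov chain, $\PP(u\in\bigcup_iG_i)\ge p$. Let $M'$ be the index of a nonempty $G_i$ nearest to $u$.

By Talagrand's transport inequality~\cite{Tal}, a set $G$ of standard Gaussian measure at least $p$ satisfies $\E\dist(\zeta,G)^2\le2\log(1/p)$ in any dimension. Hence $\E\dist(u,G_{M'})^2\le2\log(1/p)$. Given $u$ and any $x\in G_{M'}$, the same bound applies to the set of $\zeta$ with $\rho x+\sqrt{1-\rho^2}\zeta\in B'_{M'}$. It gives
\[
\E[\dist(v,B'_{M'})^2|u]^{1/2}\le|u-x|+\sqrt{2\log(1/p)}.
\]
Taking the infimum over $x$, we see that both $\E\dist_m(u,A'_{M'})^2$ and $\E\dist_m(v,B'_{M'})^2$ are $O(\lambda_1)$.

Lemma~\ref{lem:transport} provides a coupling with $\E\|u'-v'\|_m^2\le W+1$ that preserves these two expectations. By the triangle inequality, some $i$ satisfies
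\[
\dist_m(A_i',B_i')\le\sqrt{W+1}+O(\sqrt{\lambda_1}).
\]
Now~\eqref{eq:sep} gives $\log(1/\beta_n)\le(1+h)W+o(b_n)$, uniformly over codes. Letting $h\to0$ proves Theorem~\ref{th:exact}.

\section{Examples}\label{sec:ex}
\subsection{Sources with spectral densities}
\begin{Proposition}
Let the sources be stationary and ergodic and satisfy~\eqref{eq:floor}, and let $\epsilon\in(0,1)$. For fixed $k$, $E_n(k,\epsilon)=o(n)$. If $\mathbf X$ and $\mathbf Y$ have spectral densities, then $\theta_\epsilon(0^+)=0$.
\end{Proposition}

\begin{IEEEproof}
We have $D_n(t)\le\mu(\Omega_n(t))/(2\kappa)$. For fixed $t$, the set $\Omega_n(t)$ is eventually empty. For $t=cRn$, its length is at most $2\pi cR\mu(\T)$. If $\mu$ has a density, its mass then vanishes with $R$, uniformly in $n$. Both claims follow from Theorem~\ref{th:spectral}.
\end{IEEEproof}

This covers i.i.d. sources. It also shows that a positive zero-rate exponent requires a singular spectral component.

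\subsection{A common signal with singular spectrum}
Let $\mathbf X=\mathbf S+\mathbf N$ and $\mathbf Y=\mathbf S'+\mathbf N'$, where the signal pair and the noise pair are independent and stationary Gaussian. Both signals have the same singular, atomless spectral measure $\nu$.
\begin{itemize}
\item Under $H_1$, $\mathbf S'=\mathbf S$. The noise is regular, meaning that it has a continuous positive definite spectral density matrix $\overline\Phi$.
\item Under $H_0$, the signals have an arbitrary coherence $\rho(\omega)$, that is, a cross-spectral measure $\rho(\omega)\nu(d\omega)$. The noise has any spectral density matrix $\Phi$ with the same diagonal as $\overline\Phi$.
\end{itemize}
Condition~\eqref{eq:floor} holds with any $\kappa>0$ such that $\overline\Phi\succeq\kappa\I$. Let $s(\omega)$ be the spectral density of $\mathbf N-\mathbf N'$ under $H_1$, and define the measure
\begin{equation}
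\Theta(d\omega)=\frac{1-\operatorname{Re}\rho(\omega)}{s(\omega)}\,\nu(d\omega).
\end{equation}
The local dimensions $\underline d(\omega)$ and $\overline d(\omega)$ are the lower and upper limits of $\log\nu([\omega-x,\omega+x])/\log x$ as $x\downarrow0$.

\begin{Proposition}\label{prop:dim}
In this model, the following holds for every $\epsilon\in(0,1)$.

(i) $\theta_\epsilon(0^+)=\theta(0^+)=\Theta(\T)$.

(ii) For $0<\gamma<1$, all limit points of $\frac1nE_n(n^\gamma,\epsilon)$ lie in
\begin{equation}
\big[\,\Theta\{\overline d<\gamma\},\ \Theta\{\underline d\le\gamma\}\,\big].
\end{equation}

(iii) If $\Phi=\overline\Phi$, then $\theta(R)=\Theta(\T)$ for all $R>0$, and this exponent is not improved by giving $\mathbf X^n$ to the decoder.
\end{Proposition}

\begin{IEEEproof}
Let $\mathbf C_n(\omega)=\frac1n(\I_2\otimes e_\omega)^*\Kb^{-1}(\I_2\otimes e_\omega)$. Then $0\preceq\mathbf C_n\preceq\kappa^{-1}\I$ and $D_n(t)=\frac12\int_{\Omega_n(t)}\tr(\mathbf C_n\,dF)$. With $w=(1,-1)^T$ and $\mathbf 1=(1,1)^T$, we claim that
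\begin{equation}\label{eq:C}
\mathbf C_n\to ww^T/s\quad\text{in }L^1(\nu).
\end{equation}

First, $\mathbf T=T_n(\mathbf{11}^T\nu)\preceq\Kb$. By~\eqref{eq:tail} and Lemma~\ref{lem:toep}(c),
\[
\int\mathbf 1^T\mathbf C_n\mathbf 1\,d\nu=\frac1n\tr(\Kb^{-1}\mathbf T)\to0 .
\]
Next, put $z=\overline\Phi w/s$, so that $w^Tz=1$ and $z^*\overline\Phi^{-1}z=1/s$. Use $x^*\Kb^{-1}x\ge|y^*x|^2/(y^*\Kb y)$ with $x=z\otimes e_\omega$ and $y=w\otimes e_\omega$. This gives $z^*\mathbf C_nz\ge1/s_n$, where $s_n$ is the Fej\'er mean of $s$. In the other direction,
\[
\Kb^{-1}\preceq T_n(\overline\Phi)^{-1}\preceq T_n(\overline\Phi^{-1}),
\]
because the inverse of a compression of a positive operator is at most the compression of its inverse. So $\mathbf C_n$ is at most the Fej\'er mean of $\overline\Phi^{-1}$. By Fej\'er's theorem, $z^*\mathbf C_nz\to1/s$ uniformly. The cross term $z^*\mathbf C_n\mathbf 1$ tends to zero in $L^1(\nu)$ by the Cauchy--Schwarz inequality. As $(\mathbf 1,z)$ is a basis that depends continuously on $\omega$, we obtain~\eqref{eq:C}.

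The density $\Phi$ is bounded, and $\Omega_n(t)$ has length $O(t/n)$. Hence, uniformly in $t$,
\begin{equation}\label{eq:DTheta}
D_n(t)=\Theta(\Omega_n(t))+O(t/n)+o(1).
\end{equation}
We now evaluate $\Theta(\Omega_n(t))$, using that $d\Theta/d\nu$ is bounded.

(i) Let $t=xn$ with $x>0$ fixed. A compact null set carries nearly all of $\nu$ and meets $o(n)$ cells. Those outside $\Omega_n(t)$ have total mass at most $o(n)/t\to0$. Thus $\Theta(\Omega_n(t))\to\Theta(\T)$, and Theorem~\ref{th:spectral} with~\eqref{eq:DTheta} gives $\theta_\epsilon(0^+)=\Theta(\T)$. Since $\theta_\epsilon(R)\ge\theta_\epsilon(0^+)$ for all $\epsilon$, $\theta(0^+)$ has the same value.

(ii) Let $t=xn^\gamma$ with $x>0$ fixed. If $\underline d(\omega)>\gamma$, the cell of $\omega$ has $\mu$-mass $o(n^{-\gamma})$, so it is eventually outside $\Omega_n(t)$. If $\overline d(\omega)<\gamma$, then for all large $n$ the cell of $\omega$ or one of its neighbors has $\nu$-mass at least $n^{-\gamma}\log n$. There are $O(n^\gamma/\log n)$ such cells and neighbors. Those outside $\Omega_n(t)$ have total mass $O(1/\log n)$. So all limit points of $\Theta(\Omega_n(t))$ lie in the stated interval, and Theorem~\ref{th:spectral} applies.

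(iii) Every test based on $\Z$ with $\alpha_n\le\epsilon$ satisfies $(1-\epsilon)\log(1/\beta_n)\le D(P\|Q)+\log2$, where
\[
2D(P\|Q)=\tr(\Kb^{-1}\K)-2n+\log\frac{\det\Kb}{\det\K}.
\]
By~\eqref{eq:C} and $T_n(\overline\Phi)\preceq\Kb$, the trace is at most $2n+2n\Theta(\T)+o(n)$. Since $\K\succeq T_n(\overline\Phi)\succeq\kappa\I$ and $\Kb=T_n(\overline\Phi)+\mathbf T$, the last term is at most $\log\det(\I+\mathbf T/\kappa)$. By Lemma~\ref{lem:toep}(c) and concavity, this is eventually at most $hn\log(1+O(1/h))+hn/\kappa$ for every $h>0$, so it is $o(n)$. Let $\epsilon\downarrow0$ and use (i).
\end{IEEEproof}

When the local dimension exists $\nu$-almost everywhere, the exponent as a function of $\gamma$ is therefore the distribution function of the dimension under $\Theta$, at its continuity points.

For instance, let $\nu$ be a symmetric middle-thirds Cantor measure of unit mass, let $\rho=0$, and let the noises be independent, white, and of unit variance. Then
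\begin{equation}
\lim_{n\to\infty}\frac{E_n(n^\gamma,\epsilon)}n=\begin{cases}0,&\gamma<\log2/\log3,\\1/2,&\gamma>\log2/\log3.\end{cases}
\end{equation}
So $n^{0.63}$ nats give no exponent at all, while $n^{0.64}$ nats give the centralized one. Sums of Cantor measures on disjoint arcs produce any finite nondecreasing staircase starting from zero.

\subsection{A common signal with long memory}
Keep the additive model, with independent white noises of unit variance. Let $\mathbf S$ now have a spectral density $f$ that is bounded outside each neighborhood of $0$, with $f(\omega)\sim A|\omega|^{-a}$ as $\omega\to0$. Here $A>0$ and $0<a<1$, and the Hurst parameter is $H=(1+a)/2$. Under $H_1$, $\mathbf S'=\mathbf S$. Under $H_0$, $\mathbf S'=\rho\mathbf S+\sqrt{1-\rho^2}\,\mathbf S''$, where $\mathbf S''$ is an independent copy of $\mathbf S$ and $\rho\in[-1,1)$.

\begin{Proposition}
In this model, let $\epsilon\in(0,1)$. If $k\to\infty$ and $k=o(n)$, then $E_n(k,\epsilon)\sim Cn^ak^{1-a}$, where
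\begin{equation}
C=\frac A{2\pi^a}\sup_{r\ge0,\ \int r\le1}\ \int_0^\infty x^{-a}\psi(r(x))\,dx .
\end{equation}
Moreover, $\theta_\epsilon(R)\sim CR^{2-2H}$ as $R\downarrow0$. For $\rho=0$,
\begin{equation}
C=\frac{A\,(a/\pi)^a}{2(1-a)} .
\end{equation}
\end{Proposition}

\begin{IEEEproof}
The $\lambda_j$ are the eigenvalues of $T_n(1+f)$. For a projection $\Pi$ of rank $m$, the function $|\Pi e_\omega|^2$ is at most $n$ and has mean $m$. So $\Lambda_m$ is at most $n/2\pi$ times the largest integral of $1+f$ over a set of length $2\pi m/n$. In particular, $\Lambda_m=O(n^am^{1-a})$ for all $m\le n$.

Conversely, let $\chi$ be the indicator of $[-\pi m/n,\pi m/n]$. The matrix $T_n(\chi)$ lies between $0$ and $\I$ and has trace $m$. Hence $\Lambda_m\ge\frac n{2\pi}\int f\chi_n\,d\omega$, where $\chi_n$ is the Fej\'er mean of $\chi$. For $|\omega|\le(1-h)\pi m/n$, we have $\chi_n(\omega)\ge1-O(1/(hm))$. The two bounds give
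\begin{equation}\label{eq:kyfan}
\Lambda_m\sim\frac{A\,n^am^{1-a}}{\pi^a(1-a)}\qquad(m\to\infty,\ m=o(n)).
\end{equation}

Put $b_n=n^ak^{1-a}$ and $w_n(x)=k\lambda_{\lceil xk\rceil}/b_n$, with $w_n(x)=0$ for $x>n/k$. These functions are nonincreasing. By~\eqref{eq:kyfan}, their integrals over each $[0,x_0]$ converge to that of $w(x)=A(\pi x)^{-a}$. So $w_n\to w$ pointwise and in $L^1[0,x_0]$. By concavity of $\psi$,
\[
\frac{W_n(k)}{b_n}=\frac12\sup_{r\ge0,\ \int r\le1}\int_0^\infty w_n(x)\psi(r(x))\,dx .
\]
The range $x>x_0$ contributes at most $\psi'(0)w_n(x_0)$ to the integral, and likewise for $w$. Hence $W_n(k)/b_n\to C\in(0,\infty)$.

Also, $\lambda_1=O(n^a)=o(b_n)$. For $m=\lfloor k(n/k)^{a/2}\rfloor$, the bound $\lambda_{m+1}\le\Lambda_m/m=O((n/m)^a)$ gives $\Delta(m,k)=o(b_n)$. Theorem~\ref{th:exact} now yields the first claim.

If the second claim failed along some $R_i\downarrow0$, we could choose $n_i$ so large that $k=n_iR_i$ contradicts the first. For $\rho=0$, we have $\psi(r)=1-e^{-r}$. The Lagrange conditions give $r(x)=a\,(\log\frac1{ax})_+$, and the integral equals $a^a/(1-a)$.
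\end{IEEEproof}

The exponent per nat is thus unbounded at low rate, whereas the achievable exponent of~\cite{SDM} is at most $R$.

\section{Conclusion}
For Gaussian sources with equal marginals, bounded power, and a noise floor under the alternative, a short message of $k$ nats is worth about $k$ canonical variables of the alternative. For stationary ergodic sources, these correspond to the frequency cells of power at least about $1/k$. In the common-signal models, this gives thresholds at the local dimensions of a singular spectrum, and a power law in the rate under long memory. The constant factor in $k$ was removed only for proportional cross-covariances. Removing it for a general complex coherence remains open.

\begin{thebibliography}{99}
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
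\bibitem{Han87} T. S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, 1987.
\bibitem{SHA} H. Shimokawa, T. S. Han, and S. Amari, ``Error bound of hypothesis testing with data compression,'' in \emph{Proc. IEEE ISIT}, 1994.
\bibitem{RW} M. S. Rahman and A. B. Wagner, ``On the optimality of binning for distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.
\bibitem{WW} H. Wu and S. Watanabe, ``Distributed hypothesis testing against dependence,'' arXiv:2608.24403, 2026.
\bibitem{SP} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{BSW} A. Bounhar, M. Sarkiss, and M. Wigger, ``Distributed detection under stringent resource constraints,'' arXiv:2601.07989, 2026.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Error exponents in distributed hypothesis testing of correlations,'' in \emph{Proc. IEEE ISIT}, 2019.
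\bibitem{KW} Y. Kochman and L. Wang, ``On the communication exponent of distributed testing for Gaussian correlations,'' in \emph{Proc. IEEE ITW}, 2020.
\bibitem{SDM} I. Salihou Adamou, E. Dupraz, and T. Matsumoto, ``An information-spectrum approach to distributed hypothesis testing for general sources,'' arXiv:2305.06887, 2023.
\bibitem{LHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, no.~2, 2019.
\bibitem{CGTW} G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, 2000.
\bibitem{Last} Y. Last, ``Quantum dynamics and decompositions of singular continuous spectra,'' \emph{J. Funct. Anal.}, vol.~142, 1996.
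\bibitem{HanBook} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{Borell} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
\bibitem{Gal} P. X. Gallagher, ``The large sieve,'' \emph{Mathematika}, vol.~14, 1967.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{Bla} N. M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, 1965.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\end{thebibliography}

\end{document}
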